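# Sublevel Sets for a Short Proof of Variance-reduced Trace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wenger, Pleiss, Hennig, Cunningham and Gardner (2022) showed that a preconditioner of quality $g(\ell)$ improves the error of stochastic trace estimation with $\ell$ random vectors from order $\ell^{-1/2}$ to order $\ell^{-1/2}g(\ell)$. Their theorem allows dependent coordinates, and its proof relies on Adamczak's Hanson–Wright inequality. We prove the theorem in full without quoting any concentration result. The argument applies the concentration hypothesis to the distance from a sublevel set, and lets an independent copy of the random vectors choose the level. This controls both tails directly around the mean, with no truncation, Lipschitz extension or median. The constant is explicit and dimension-free. We also recover the resulting bounds for Gaussian process hyperparameter optimization, with one constant corrected.

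## 1 Introduction

Fitting the hyperparameters of a Gaussian process (GP) requires the log-determinant of a kernel matrix and its derivative. For large datasets both are estimated by averaging random quadratic forms.

**Variance Reduction via Preconditioning** Wenger et al. (2022) compute the contribution of a preconditioner exactly and sample only the remainder. Their main result, Theorem 1, bounds the error of this estimator. Their other guarantees add deterministic Krylov errors to that bound.

**Challenges in the Proof** The random vectors are only assumed to concentrate convex Lipschitz functions. A quadratic form is not Lipschitz, and arguments that treat one coordinate at a time are unavailable. The existing proof leaves this difficulty to Adamczak (2015). He builds a Lipschitz function that agrees with the form on a likely event, and then compares means, quantiles and medians to undo the replacement.

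**Contributions** This note gives

(a) *a short, self-contained proof of the variance reduction theorem* at full strength (Theorem 1), based on

(b) *one moment inequality for convex functions*, which handles both tails and the centering together (Lemma S1).

The whole proof is Section S1. For completeness we also derive

(c) *the error bounds for the log-determinant, the log-marginal likelihood and their derivatives* (Corollaries 1–3).

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for a random variable or vector $Z$.

### 2.1 Gaussian Processes

Let $\hat K\in\mathbb R^{n\times n}$ be a symmetric positive definite (spd) kernel matrix depending on a hyperparameter $\theta$, and let $y$ be the labels. With $u=\hat K^{-1}y$ and $D=\partial_\theta\hat K$, the log-marginal likelihood and its derivative are

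$$\mathcal L=-\tfrac12\big(y^\top u+\log\det\hat K+n\log 2\pi\big),\qquad \partial_\theta\mathcal L=\tfrac12\big(u^\top Du-\operatorname{tr}(\hat K^{-1}D)\big).$$

### 2.2 Numerical Toolbox

**Stochastic Trace Estimation (STE)** The estimator of Hutchinson (1989) is

$$\tau_\ell(A)=\frac n\ell\sum_{i=1}^\ell z_i^\top Az_i .$$

Throughout, we assume that $n\,\mathbb E[z_iz_i^\top]=I$ and that $X=\sqrt n\,(z_1,\dots,z_\ell)\in\mathbb R^{\ell n}$ has the *convex concentration property* with constant $K$. This means that for every convex 1-Lipschitz $\varphi$, the variable $\varphi(X)$ is integrable and

$$\mathbb P\big(|\varphi(X)-\mathbb E\varphi(X)|\ge t\big)\le 2e^{-t^2/K^2}\qquad(t>0).\tag{1}$$

Both conditions are standing hypotheses of Wenger et al. They also take the $z_i$ to be independent, centered and of unit length. We need unit length only for the corollaries, and never use independence or centering.

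The next two textbook facts are likewise used only for the corollaries. For an spd preconditioner $\hat P$, put $H=\hat P^{-1/2}\hat K\hat P^{-\top/2}$. Let $\kappa=\kappa(H)$ be its condition number and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Lanczos Quadrature** Running $m$ Lanczos steps on $H$ from a unit vector $z_i$ gives a quadrature rule $I_i$. Its nodes lie in $[\lambda_{\min}(H),\lambda_{\max}(H)]$, and its weights are nonnegative and sum to one. It satisfies $I_i(h)=z_i^\top h(H)z_i$ for polynomials $h$ of degree less than $2m$ (Golub & Meurant, 2010, Chapters 6–7).

**Conjugate Gradient Method (CG)** The $m$-th preconditioned CG iterate for a system with matrix $\hat K$ and solution $w$ satisfies

$$|w_m-w|\le2\sqrt{\kappa(\hat K)}\,\rho^m\,|w_0-w|.\tag{2}$$

This is the usual energy-norm bound (Trefethen & Bau, 1997, Lecture 38), converted to the Euclidean norm.

## 3 Log-Determinant Estimation

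The identity $\log\det\hat K=\log\det\hat P+\operatorname{tr}\log H$ splits the log-determinant into a known term and a residual trace. The main theorem covers every splitting of this kind.

### 3.1 Variance-reduced Stochastic Trace Estimation

**Theorem 1** (Wenger et al., 2022, Theorem 1, with an explicit constant). *Let $\hat K,\hat P_\ell$ be spd, let $f$ be a matrix function, and let $\Delta_f\in\mathbb R^{n\times n}$, not necessarily symmetric, satisfy*

$$\operatorname{tr}f(\hat K)=\operatorname{tr}f(\hat P_\ell)+\operatorname{tr}\Delta_f,\qquad\|\Delta_f\|_F\le c_\Delta\,g(\ell)\,\|f(\hat K)\|_F$$

*for some $c_\Delta>0$ and $g:\mathbb N\to(0,\infty)$. Put $\tau_*=\operatorname{tr}f(\hat P_\ell)+\tau_\ell(\Delta_f)$ and $c_z=(50K)^2$. If $0<\delta\le\frac12$ and $\ell\ge c_z\log(1/\delta)$, then with probability at least $1-\delta$,*

$$\boxed{\;|\tau_*-\operatorname{tr}f(\hat K)|\le\varepsilon_{\rm STE}\,\|f(\hat K)\|_F,\qquad\varepsilon_{\rm STE}=c_\Delta\sqrt{c_z\log(1/\delta)}\;\ell^{-1/2}g(\ell).\;}$$

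*Proof.* See Section S1. ∎

The idea is that a convex function $q$ exceeds a level $a$ by at most $|\nabla q|$ times the distance to $\{q\le a\}$. This distance is convex and 1-Lipschitz, so (1) applies to it as it stands. The resulting moment bound loses a factor $\mathbb P(q(X)\le a)^{-1/2}$. If $a$ is drawn from the law of $q(X)$, that factor has mean at most $2$.

**Comparison with the Existing Proof** Wenger et al. follow Meyer et al. (2021) and apply the Hanson–Wright inequality to a block-diagonal matrix. Adamczak's proof of that inequality (Theorem 2.3 in the arXiv version) splits the matrix into semidefinite parts and applies (1) to the norm of the gradient. We keep these two steps. His proof also

1. truncates the gradient at a threshold depending on the deviation,
2. constructs a convex Lipschitz extension from the set where the gradient is small,
3. compares the quantiles of the extension with its mean (his Lemma 3.1),
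4. transfers concentration to the median of the form, in two cases (Lemma 3.3), and
5. passes from the median to the mean, again in two cases (Lemma 3.2).

Here all five steps are replaced by Lemma S1, whose proof has four displayed lines, and the routine passage between tails and moments. As in the original, $c_z$ depends only on $K$.

### 3.2 Forward Pass

**Corollary 1** (Log-Determinant). *Suppose Theorem 1 applies with $f=\log$ and $\Delta_f=\log H$. Let $\tau^{\log}=\log\det\hat P+\frac n\ell\sum_iI_i(\log)$. With probability at least $1-\delta$,*

$$|\tau^{\log}-\log\det\hat K|\le E_{\log}:=\frac{n(\sqrt\kappa+1)}m\,\rho^{2m}+\varepsilon_{\rm STE}\|\log\hat K\|_F .$$

*Proof.* See Section S2. ∎

This implies Theorem 2 of Wenger et al. with their constant $K_1$ multiplied by $n$. That factor is missing from their Theorems 2 and 4, and the printed bound fails without it (Remark S1). Their Theorem 1 is unaffected.

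### 3.3 Backward Pass

**Corollary 2** (Derivative of the Log-Determinant). *Put $Q=\hat P^{-1}\partial_\theta\hat P$. Suppose Theorem 1 applies with $f(\hat K)=\hat K^{-1}D$, $f(\hat P)=Q$ and $\Delta_f=\hat K^{-1}D-Q$. Let $\tau^\partial$ be $\tau_*$ with each $\hat K^{-1}Dz_i$ replaced by its $m$-th CG iterate, started at least as close to the solution as $0$ is. With probability at least $1-\delta$,*

$$|\tau^\partial-\operatorname{tr}(\hat K^{-1}D)|\le E_\partial:=\Big(2n\sqrt{\kappa(\hat K)}\,\rho^m+\varepsilon_{\rm STE}\Big)\|\hat K^{-1}D\|_F .$$

*Proof.* See Section S2. ∎

This is their Theorem 3.

## 4 GP Hyperparameter Optimization

### 4.1 Log-Marginal Likelihood and its Derivative

Let $u_m$ be the $m$-th CG iterate for $\hat Ku=y$. Define the estimates

$$\eta=-\tfrac12(y^\top u_m+\tau^{\log}+n\log2\pi),\qquad \eta'=\tfrac12(u_m^\top Du_m-\tau^\partial).$$

**Corollary 3** (Likelihood and Derivative). *In the setting of Corollary 1, with probability at least $1-\delta$,*

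$$|\eta-\mathcal L|\le\sqrt{\kappa(\hat K)}\,|y|\,|u_0-u|\,\rho^m+\tfrac12E_{\log}.$$

*In the setting of Corollary 2, if $|u_0-u|\le|u|$, then with probability at least $1-\delta$,*

$$|\eta'-\partial_\theta\mathcal L|\le4\kappa(\hat K)\|D\|_{\rm op}|u|^2\rho^m+\tfrac12E_\partial .$$

*Proof.* See Section S3. ∎

The first bound gives their Theorem 4 with the corrected $K_1$. The second implies their Theorem 5, since $4|u|^2\le6\max(|u|,|u|^3)$.

### 4.2 Related Work

For independent coordinates, the Hanson–Wright inequality has short proofs by Rudelson & Vershynin (2013), Ziemann (2025) and Skórski (2027). Cortinovis & Kressner (2022) give explicit trace bounds for Rademacher and Gaussian vectors. For those particular distributions these results avoid having to verify (1). They do not cover the dependent coordinates allowed in Theorem 1.

Under convex concentration, Vu & Wang (2015) proved the inequality up to logarithms of the dimension, which Adamczak (2015) removed. The closest result to Lemma S1 is due to Bobkov, Nayar & Tetali (2017, Theorem 6.3 and Corollary 6.4). They compare a convex function at two independent points, using a Lipschitz extension and a theorem on restricted measures. Symmetrization and the restriction of a moment to an event both appear in their work. Related bounds for non-Lipschitz functions are given by Adamczak & Strzelecki (2019, Section 6) under weak transportation inequalities, and by Louart (2024) under random Lipschitz control.

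Bounding a convex function through the distance to a sublevel set is a classical device of Talagrand (1988, 1995). The step we have not seen elsewhere is to average this bound over a level given by an independent copy, which makes the extension and the median unnecessary.

## 5 Conclusion

The variance reduction theorem follows from its concentration hypothesis applied to two kinds of functions: distances to convex sets, and the norm of a linear map. Everything else is convexity and the inequalities of Cauchy–Schwarz, Jensen, Minkowski and Markov. Since Lemma S1 involves a single moment, it also applies to random vectors with heavier tails than (1) permits.

---

# Supplementary Material

Section S1 proves Theorem 1. Sections S2 and S3 add the deterministic errors needed for the corollaries.

## S1 Stochastic Trace Estimation

**Lemma S1** (Moments of a Convex Function). *Let $p\ge1$, and let $X,X'$ be independent, identically distributed vectors in $\mathbb R^N$. Suppose $\|\varphi(X)-\varphi(X')\|_{2p}\le M$ for every convex 1-Lipschitz $\varphi$. Let $q$ be convex and differentiable, with $q(X)$ integrable and $G=\|\nabla q(X)\|_{2p}<\infty$. Then*

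$$\|q(X)-\mathbb Eq(X)\|_p\le4^{1/p}MG .$$

*Proof.* Let $F(a)=\mathbb P(q(X)\le a)$, and fix $a$ with $F(a)>0$. The distance $d$ to the nonempty closed convex set $\{q\le a\}$ is convex and 1-Lipschitz. If $w$ is the point of this set nearest to $x$, convexity gives

$$q(x)-a\le q(x)-q(w)\le\langle\nabla q(x),x-w\rangle\le|\nabla q(x)|\,d(x).$$

Since $d(X')=0$ when $q(X')\le a$, independence gives

$$F(a)\,\mathbb E\,d(X)^{2p}=\mathbb E\big[|d(X)-d(X')|^{2p}\,\mathbf 1_{\{q(X')\le a\}}\big]\le M^{2p}.$$

Combining these by Cauchy–Schwarz,

$$\mathbb E\,(q(X)-a)_+^p\le(MG)^p\,F(a)^{-1/2}.\tag{S1}$$

Now put $U=F(q(X'))$. As for any random variable inserted into its own distribution function, $\mathbb P(U\le t)\le t$ on $[0,1]$, with or without atoms. Hence $U>0$ almost surely and $\mathbb EU^{-1/2}\le\int_0^1t^{-1/2}dt=2$. By Jensen's inequality, symmetry, and (S1) applied conditionally on $X'$ with $a=q(X')$,

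$$\mathbb E|q(X)-\mathbb Eq(X)|^p\le\mathbb E|q(X)-q(X')|^p=2\,\mathbb E\,(q(X)-q(X'))_+^p\le4(MG)^p.\qquad∎$$

**Proof of Theorem 1.** Put $\beta=\log(1/\delta)$, $p=\lceil2\beta\rceil$ and $s=K\sqrt{p/\ell}$. Since $\beta\ge\log2$, we have $2\le p\le3\beta$. The assumption on $\ell$ then gives $s\le K\sqrt{3\beta/\ell}\le\sqrt3/50$.

For convex 1-Lipschitz $\varphi$, integrating (1) gives

$$\mathbb E|\varphi(X)-\mathbb E\varphi(X)|^{2p}\le\int_0^\infty4p\,t^{2p-1}e^{-t^2/K^2}dt=2\,p!\,K^{2p}\le(K\sqrt p)^{2p}.\tag{S2}$$

So Lemma S1 applies with $M=2K\sqrt p$.

Let $B$ be symmetric positive semidefinite, and consider the convex function $q(x)=\frac1\ell\sum_ix_i^\top Bx_i$ of $x=(x_1,\dots,x_\ell)$. Then $q(X)=\tau_\ell(B)$ has mean $\operatorname{tr}B$. The function

$$|\nabla q(x)|=\frac2\ell\Big(\sum_i|Bx_i|^2\Big)^{1/2}$$

is convex and $(2\|B\|_{\rm op}/\ell)$-Lipschitz. Its mean at $X$ is at most its root mean square, which is $2\|B\|_F/\sqrt\ell$. By (S2), therefore, $G\le2(\|B\|_F+s\|B\|_{\rm op})/\sqrt\ell$. As $4^{1/p}\le2$, the lemma yields

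$$\|\tau_\ell(B)-\operatorname{tr}B\|_p\le8s\big(\|B\|_F+s\|B\|_{\rm op}\big)\le8s(1+s)\|B\|_F .\tag{S3}$$

The error $Z=\tau_*-\operatorname{tr}f(\hat K)=\tau_\ell(\Delta_f)-\operatorname{tr}\Delta_f$ is linear in $\Delta_f$ and depends only on its symmetric part. By the spectral theorem, that part is a difference of two positive semidefinite matrices, each of Frobenius norm at most $\|\Delta_f\|_F$. So (S3) gives $\|Z\|_p\le16s(1+s)\|\Delta_f\|_F$.

By Markov's inequality, outside an event of probability at most $e^{-p/2}\le\delta$,

$$|Z|\le\sqrt e\,\|Z\|_p\le16\sqrt{3e}\Big(1+\frac{\sqrt3}{50}\Big)K\sqrt{\frac\beta\ell}\,\|\Delta_f\|_F\le50K\sqrt{\frac\beta\ell}\,\|\Delta_f\|_F\le\varepsilon_{\rm STE}\|f(\hat K)\|_F.\qquad∎$$

## S2 Log-Determinant Estimation

**Proof of Corollary 1.** As in Ubaru et al. (2017), we combine exactness of the quadrature rule with Chebyshev approximation. Let $a\le b$ be the extreme eigenvalues of $H$. The rule is exact if $a=b$, so assume $a<b$.

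Put $c=(\sqrt a+\sqrt b)^2/4$ and parametrize $[a,b]$ by $t=c(1+\rho^2-2\rho\cos\alpha)=c\,|1-\rho e^{\mathrm i\alpha}|^2$. Then

$$\log t=\log c-2\sum_{k\ge1}\frac{\rho^k}k\cos k\alpha ,$$

and $\cos k\alpha$ is a polynomial of degree $k$ in $t$. The terms with $k<2m$ are integrated exactly. The sum of the remaining terms is at most $\rho^{2m}/(m(1-\rho))$ in absolute value. Both $I_i$ and $h\mapsto z_i^\top h(H)z_i$ are averages over $[a,b]$, so

$$|I_i(\log)-z_i^\top\log(H)z_i|\le\frac{2\rho^{2m}}{m(1-\rho)}=\frac{\sqrt\kappa+1}m\,\rho^{2m}.$$

Multiply by $n/\ell$, sum over $i$, and add the bound of Theorem 1. ∎

**Remark S1** (The Factor $n$). The absolute Lanczos error stated by Wenger et al. is

$$R\,\Big(\frac{\sqrt{2\kappa+1}-1}{\sqrt{2\kappa+1}+1}\Big)^{2m},\qquad R=K_1\|\log\hat K\|_F=\frac{5\kappa\log(2\kappa+2)}{2\sqrt{2\kappa+1}} .$$

The ratio in parentheses exceeds $\rho$, and $R\ge\frac{5\log4}{2\sqrt3}\sqrt\kappa\ge2\sqrt\kappa\ge\sqrt\kappa+1$. So Corollary 1 implies their bound with $nR$ in place of $R$.

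To see that the factor is needed, use normalized Rademacher vectors, for which $K$ is an absolute constant (Talagrand, 1988). Fix $m$, $\delta$ and an admissible $\ell$. Take $\hat P=I$ and $c_\Delta=g=1$. Let $\hat K$ be diagonal, with each of $1,\dots,m+2$ repeated $n/(m+2)$ times.

The spectral measure of every $z_i$ is then uniform on these $m+2$ numbers. Hence $\tau_\ell(\log\hat K)$ is exact, and every $z_i$ has the same quadrature error, independent of $n$. This error is nonzero: the measure has more atoms than the rule has nodes, so the Gauss remainder is a positive multiple of an even derivative of $\log$. The total error is therefore proportional to $n$, whereas the printed bound is $O(\sqrt n)$.

**Proof of Corollary 2.** Each $w_i=\hat K^{-1}Dz_i$ has norm at most $\|\hat K^{-1}D\|_F$. Writing $w_{i,m}$ for its CG iterate, (2) gives

$$|\tau^\partial-\tau_*|\le\frac n\ell\sum_i|w_{i,m}-w_i|\le2n\sqrt{\kappa(\hat K)}\,\rho^m\|\hat K^{-1}D\|_F .$$

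Add the bound of Theorem 1. ∎

## S3 GP Hyperparameter Optimization

**Proof of Corollary 3.** Put $r=|u_m-u|$. The first claim follows from $|y^\top(u_m-u)|\le|y|\,r$, the bound (2) and Corollary 1.

For the second, (2) gives $r\le2\sqrt{\kappa(\hat K)}\,\rho^m|u|$. Since $\rho\le1\le\kappa(\hat K)$,

$$\tfrac12|u_m^\top Du_m-u^\top Du|\le\tfrac12\|D\|_{\rm op}\,r\,(r+2|u|)\le4\kappa(\hat K)\|D\|_{\rm op}|u|^2\rho^m .$$

Add half the bound of Corollary 2. ∎
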